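# On the Solvability Threshold of Eigenvector-Dependent Nonlinear Eigenvalue Problems without Unitary Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonlinear eigenvalue problem $H(V)V=V\Lambda$ when the Hermitian matrix $H(V)$ depends on the $n\times k$ orthonormal matrix $V$ itself and not only on its range. Suppose that $H$ has Lipschitz constant $\xi$ in the Schatten $p$-norm and a uniform gap $\delta$ after its $k$th eigenvalue. If $\xi<2^{1/p}\delta$, then a solution belonging to the $k$ smallest eigenvalues exists, and an aligned self-consistent field iteration converges to one from every start. We give examples showing that the constant $2^{1/p}$ cannot be raised if $n\le2k$, or if an explicit element $\omega$ of a stable homotopy group of spheres vanishes, as it does for every even $k$. If $\omega\ne0$ and $n\ge k^2+2$, we prove that existence needs no bound on $\xi/\delta$ at all. For instance, for continuous real problems with $k=3$ and $n\ge8$, the gap alone guarantees such a solution exactly when $n$ is odd and $n\not\equiv1\pmod{12}$.

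**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, Stiefel manifold, coincidence theory, framed bordism

**AMS subject classifications.** 65H17, 15A18, 55M20, 57R15

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $1\le k<n$. An eigenvector-dependent nonlinear eigenvalue problem (NEPv) asks for $V\in\mathbb F^{n\times k}$ and $\Lambda\in\mathbb F^{k\times k}$ with

$$H(V)V=V\Lambda,\qquad V^{\rm H}V=I_k,\tag{1.1}$$

where $H(V)\in\mathbb F^{n\times n}$ is Hermitian. We call a solution *lowest* if the eigenvalues of $\Lambda$ are the $k$ smallest eigenvalues of $H(V)$.

Much of the theory assumes *unitary invariance*:

$$H(VQ)=H(V)\quad\text{for all unitary }Q\in\mathbb F^{k\times k}.\tag{1.2}$$

Under (1.2), Cai, Zhang, Bai and Li [4] proved that a lowest solution exists, is unique as a subspace, and is found by the self-consistent field (SCF) iteration, provided that a uniform eigenvalue gap $\delta$ is large compared with a Lipschitz constant $\xi$. In the spectral norm their condition is $\xi/\delta<1/2$. Bai, Li and Lu [1] later determined the sharp local rate of SCF. For existence, the definitive result comes from topology. Lin [10] recently proved that the Grassmann manifold has the fixed point property if and only if $k(n-k)$ is even and $n\ne2k$. For exactly these sizes, continuity, a gap and (1.2) guarantee a lowest solution.

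Problems that violate (1.2) arise in optimization on the Stiefel manifold [9, 11], where the objective function supplies a solution. For general $H$, it is suggested in [4, sections 1 and 6] that the theory carries over once the distance between subspaces is replaced by $\|V-W\|$. The hypotheses then read

$$\|H(V)-H(W)\|\le\xi\|V-W\|,\tag{1.3}$$

$$\lambda_{k+1}(H(V))-\lambda_k(H(V))\ge\delta>0\tag{1.4}$$

for all orthonormal $V$ and $W$. We ask how far this extension can go. Fix a Schatten $p$-norm $\|\cdot\|$ with $1\le p\le\infty$, put $\kappa=2^{1/p}$, and define the *solvability threshold*

$$\gamma_*=\inf\{\xi/\delta:\ \text{some }H\text{ with (1.3) and (1.4) has no lowest solution}\},$$

where $\inf\emptyset=\infty$.

The first part of the paper concerns existence. The answer is governed by an element $\omega$ of a stable homotopy group of spheres, defined in (2.2). If $n\le2k$ or $\omega=0$, polynomial examples show that $\gamma_*\le\kappa$. If $\omega\ne0$ and $n$ satisfies the size condition (3.2), which holds for $n\ge k^2+2$, then $\gamma_*=\infty$.

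The last statement is our main result. It says that *every* continuous map from the Stiefel manifold to the Grassmann manifold agrees somewhere with the projection $V\mapsto\mathcal R(V)$. In the terminology of [3], the projection is coincidence producing; for $k=1$ this is classical. The closest earlier work is that of Koschorke [8], from whom we take the invariant $\omega$. His theorem treats the maps that are homotopic to the projection. The eigenspace map of an NEPv is subject to no such restriction, and we remove it by a rank argument.

The second part concerns SCF. We show that uniqueness and the convergence of plain SCF can fail for arbitrarily small $\xi/\delta$. An aligned SCF iteration, however, converges globally whenever $\xi/\delta<\kappa$. Hence for each $k$ and all but finitely many $n$, the threshold is either $\kappa$ or $\infty$.

Section 2 collects the tools. Section 3 contains the examples and the existence theorem, and section 4 treats SCF. Section 5 evaluates the threshold for even $k$ and for small odd $k$, apart from three sizes. Section 6 lists what remains open.

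**Notation.** We write $m=n-k$. The Stiefel manifold is $\mathbb U=\{V\in\mathbb F^{n\times k}:V^{\rm H}V=I_k\}$, and $\mathscr G$ is the Grassmann manifold of $k$-dimensional subspaces of $\mathbb F^n$. The group $K$ is $O(k)$ or $U(k)$, and its dimension $d$ is $k(k-1)/2$ or $k^2$, respectively. The range of $V$ is $\mathcal R(V)$, and $P_V=VV^{\rm H}$. The spectral norm, which is the case $p=\infty$, is denoted by $\|\cdot\|_2$. Eigenvalues are ordered increasingly. Under (1.4), $\phi(V)\in\mathscr G$ is the invariant subspace of $H(V)$ for its $k$ smallest eigenvalues. Thus $V$ is a lowest solution if and only if $\phi(V)=\mathcal R(V)$.

## 2 Preliminaries

**Canonical angles.** Let $\Theta(V,W)$ be the diagonal matrix of canonical angles between $\mathcal R(V)$ and $\mathcal R(W)$. Then $\|\Theta(\cdot,\cdot)\|$ is a metric on $\mathscr G$ [16]. The sines of the angles are the singular values of $(I-P_W)V=(I-P_W)(V-W)$. The nonzero singular values of $P_V-P_W$ are the nonzero sines, each taken twice [18]. Therefore

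$$\|P_V-P_W\|=\kappa\|\sin\Theta(V,W)\|\le\kappa\|V-W\|.\tag{2.1}$$

We call $V,W\in\mathbb U$ *aligned* if $W^{\rm H}V$ is Hermitian positive semidefinite.

**Lemma 1.** *Aligned $V$ and $W$ are joined by a path $V(t)\in\mathbb U$, $0\le t\le1$, with $\|V'(t)\|=\|\Theta(V,W)\|$.*

*Proof.* Write $W^{\rm H}V=Q\cos\Theta\,Q^{\rm H}$ with $Q\in K$. Then $WQ=VQ\cos\Theta+Y\sin\Theta$, where $V^{\rm H}Y=0$, the columns of $Y$ belonging to nonzero angles are orthonormal, and the others are zero. Take $V(t)=(VQ\cos t\Theta+Y\sin t\Theta)Q^{\rm H}$. The singular values of $V'(t)$ are the angles. □

**Perturbation of eigenspaces.** We use the Davis–Kahan theorem in the following form.

**Lemma 2.** *Let $A$ and $B$ be Hermitian, each with $\lambda_{k+1}-\lambda_k\ge\delta$, and let $\delta'=\delta-\|A-B\|_2>0$. If $X,Y\in\mathbb U$ span their invariant subspaces for the $k$ smallest eigenvalues, then*

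$$\kappa\delta'\|\sin\Theta(X,Y)\|\le\|A-B\|.$$

*Proof.* Let $[X,X_{\rm c}]$ and $[Y,Y_{\rm c}]$ be unitary. By Weyl's inequality, both $\lambda_{k+1}(A)-\lambda_k(B)$ and $\lambda_{k+1}(B)-\lambda_k(A)$ are at least $\delta'$. The bound for Sylvester equations in [5, Theorem 5.1] shows that $X_{\rm c}^{\rm H}(A-B)Y$ and $X^{\rm H}(A-B)Y_{\rm c}$ each have norm at least $\delta'\|\sin\Theta(X,Y)\|$.

These are the off-diagonal blocks of $[X,X_{\rm c}]^{\rm H}(A-B)[Y,Y_{\rm c}]$. Deleting the diagonal blocks does not increase the norm. The norm of what remains is the $\ell_p$-norm of the two block norms. □

In particular, $\phi$ is continuous when $H$ is continuous and satisfies (1.4).

**Normal fields and framed bordism.** A *normal field* is a continuous map $F:\mathbb U\to\mathbb F^{n\times k}$ with $V^{\rm H}F(V)=0$. An example is the residual $(I-P_V)H(V)V$.

For an $\mathbb F$-vector bundle $E$ of rank $k$ over $\mathbb U$, let $\mathcal N_E$ be the bundle with fibers $\mathrm{Hom}_{\mathbb F}(E_V,\mathcal R(V)^\perp)$. Its real rank is $\ell=\dim_{\mathbb R}\mathscr G$, and $\dim\mathbb U=\ell+d$. For the product bundle $E=\mathbb U\times\mathbb F^k$ we write $\mathcal N_0$. This is the pullback of the tangent bundle of $\mathscr G$, and its sections are the normal fields.

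Let $s$ be a smooth section of $\mathcal N_E$ that is transverse to zero. Its zero set $Z$ is a closed $d$-manifold, and the derivative of $s$ gives an isomorphism $TZ\oplus\mathcal N_E|_Z\cong T\mathbb U|_Z$. These data define a normal bordism class. The class is zero, and we say that $Z$ *bounds*, if there are

- a compact manifold $Y$ with $\partial Y=Z$,
- a map $g:Y\to\mathbb U$ extending the inclusion, and
- a stable isomorphism $TY\oplus g^*\mathcal N_E\cong g^*T\mathbb U\oplus\mathbb R$ extending the given one.

Every tangent vector at $V$ is uniquely $F+VX$ with $V^{\rm H}F=0$ and $X^{\rm H}=-X$. Hence $T\mathbb U\cong\mathcal N_0\oplus\mathbb R^d$, and for $\mathcal N_0$ the class lies in the framed bordism group $\Omega_d^{\rm fr}(\mathbb U)$.

**Lemma 3** ([7, section 2 and Theorem 3.7], [8, Theorem 2.2 and (3.1)])**.**

*(a) The class of $Z$ does not depend on $s$. In particular, $Z$ bounds if $\mathcal N_E$ has a nowhere zero section.*

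*(b) If $d<\ell-2$ and $Z$ bounds, then $\mathcal N_E$ has a nowhere zero section.*

*(c) For $\mathcal N_0$, the class is $\chi(\mathscr G)$ times the class of a fiber inclusion $K\to\mathbb U$, $Q\mapsto VQ$. Here $\chi$ is the Euler characteristic and $K$ carries its left-invariant framing.*

With this framing, $K$ defines an element $[K]$ of the framed bordism group of a point, which is the stable homotopy group $\pi_d^S$. Following [8], put

$$\omega=\chi(\mathscr G)\,[K]\in\pi_d^S.\tag{2.2}$$

The real case of the next lemma is in [8], and the argument is the same for both fields.

**Lemma 4.** *(a) If the zero set of some transverse normal field bounds, then $\omega=0$.*

*(b) If $n>2k$ and $\omega=0$, then there is a nowhere zero normal field.*

*Proof.* For (a), use Lemma 3(c) and forget the map to $\mathbb U$.

For (b), the matrices with row blocks $(\cos t)Q$, $(\sin t)I_k$, $0$, for $0\le t\le\pi/2$, contract a fiber to a point in $\mathbb U$. So the class in Lemma 3(c) vanishes when $\omega$ does. For $n>2k$, the inequality $d<\ell-2$ holds except in the real case $(n,k)=(3,1)$, where $\omega=2\ne0$. Now apply Lemma 3(b). □

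## 3 Existence and nonexistence

### 3.1 Problems without a lowest solution

By a polynomial we mean a polynomial in the entries of $V$ and their conjugates.

**Theorem 1.** *(a) If $n\le2k$, there is a quadratic polynomial $H$ that satisfies (1.3) and (1.4) with $\xi=\kappa$ and $\delta=1$ and has no lowest solution.*

*(b) Suppose that $n-k$ is odd, or that $n>2k$ and $\omega=0$. For every $0<\epsilon<1$ there is a polynomial $H$ that satisfies (1.3) and (1.4) with $\xi=\kappa+\epsilon$ and $\delta=1-\epsilon$, and for which (1.1) has no solution, lowest or otherwise.*

*Proof.* (a) Let $V_2$ consist of the last $m\le k$ columns of $V$, and put $H(V)=V_2V_2^{\rm H}$. Its eigenvalues are $0$, with multiplicity $k$, and $1$. Inequality (2.1), applied to matrices with $m$ columns, gives $\xi=\kappa$. Finally, $\phi(V)=\mathcal R(V_2)^\perp\ne\mathcal R(V)$.

(b) Suppose that $F$ is a nowhere zero polynomial normal field, and put

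$$H(V)=-VV^{\rm H}+\sigma\big(F(V)V^{\rm H}+VF(V)^{\rm H}\big).\tag{3.1}$$

The first term has gap $1$ and Lipschitz constant $\kappa$. The term in parentheses is bounded and Lipschitz on $\mathbb U$. Thus the stated constants are valid for small $\sigma>0$. Since $(I-P_V)H(V)V=\sigma F(V)\ne0$, there is no solution. It remains to find $F$.

If $n>2k$ and $\omega=0$, approximate the field of Lemma 4(b) uniformly by a polynomial, and multiply by $I-P_V$.

If $n-k$ is odd, there is a formula. Let $V_{\rm t}$ be the first $k-1$ rows of $V$. Let $a\in\mathbb F^k$ be the vector of its signed maximal minors, so that $V_{\rm t}a=0$; for $k=1$ take $a=1$. Let $J=0_{k-1}\oplus J_0$, where $J_0$ is a real skew-symmetric orthogonal matrix of the even order $n-k+1$. Put $x=Va$ and

$$F(V)=(I-P_V)\,[e_1,\ldots,e_{k-1},J\bar x].$$

Suppose that the first $k-1$ columns vanish. Then $V_{\rm t}V_{\rm t}^{\rm H}=I$, so $a$ is a unit vector by the Cauchy–Binet formula. Consequently $e_1,\ldots,e_{k-1},x$ is an orthonormal basis of $\mathcal R(V)$. The unit vector $J\bar x$ is orthogonal to this basis, so the last column is nonzero. □

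### 3.2 Sizes for which the gap suffices

We impose the size condition

$$m\ge\Big\lfloor\frac{(k+2)^2}{4}\Big\rfloor\qquad\text{and}\qquad m\ge\begin{cases}d+2,&\mathbb F=\mathbb R,\\ (d+1)/2,&\mathbb F=\mathbb C.\end{cases}\tag{3.2}$$

It implies $n>2k$, and it holds whenever $n\ge k^2+2$.

**Theorem 2.** *Assume (3.2) and $\omega\ne0$. Then for every continuous map $\phi:\mathbb U\to\mathscr G$ there is a $V$ with $\phi(V)=\mathcal R(V)$. In particular, every continuous $H$ that satisfies (1.4) has a lowest solution.*

**Remark 1.** Lemma 4(a), applied to the residual, already shows that (1.1) has some solution when $H$ is continuous and $\omega\ne0$. It does not tell us which eigenvalues belong to that solution. If $\phi(V)$ had a continuous basis $X(V)$, we could use the field $(I-P_V)X(V)$ instead. The hypotheses provide no such basis, so we must deal with an arbitrary bundle $E$. Lemma 6 does this by moving all zeros of a section of $\mathcal N_E$ onto a single fiber of $\mathbb U\to\mathscr G$.

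Let $V_{\rm b}$ be the $k\times k$ matrix formed by the last $k$ rows of $V$. Fix distinct $\mu_0,\ldots,\mu_k\in(0,1)$, and put

$$O_j=\{V\in\mathbb U:\det(V_{\rm b}-\mu_jI)\ne0\},\qquad0\le j\le k.$$

These open sets cover $\mathbb U$. Covers of this kind are familiar from computations of the Lusternik–Schnirelmann category [14, 17].

**Lemma 5.** *If $m\ge k$, then every vector bundle over $\mathbb U$ is trivial over each $O_j$.*

*Proof.* Since $m\ge k$, there is a $W\in\mathbb U$ with $W_{\rm b}=\mu_jI$. Let $V\in O_j$ and $0\le t\le1$. If $(1-t)Vx=tWx$ for some $x\ne0$, then taking norms gives $t=1/2$. Hence $V_{\rm b}x=\mu_jx$, which is impossible. So $(1-t)V-tW$ has full column rank. Its orthonormal polar factor is a homotopy from the inclusion $O_j\to\mathbb U$ to a constant map. □

Let $E$ be a smooth $\mathbb F$-vector bundle of rank $k$ over $\mathbb U$ with an inner product. By Lemma 5, we can choose linear isometries $T_j(V):E_V\to\mathbb F^k$ that depend smoothly on $V\in O_j$. Let $L\subset\mathbb F^n$ be the $m$-dimensional space of vectors whose last $k$ entries vanish.

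**Lemma 6.** *Let $m\ge\lfloor(k+2)^2/4\rfloor$. There are a matrix $B\in\mathbb F^{n\times k}$ of rank $k$ with $\mathcal R(B)\subset L$ and a smooth section $s$ of $\mathcal N_E$ whose zero set is*

$$Z=\{V\in\mathbb U:\mathcal R(V)=\mathcal R(B)\},$$

*such that $s(V)=(I-P_V)BT_0(V)$ near $Z$.*

*Proof.* Put $r(V)=\dim\ker V_{\rm b}=\dim(\mathcal R(V)\cap L)$. We shall construct a linear map $A(V):E_V\to L$ whose rank exceeds $r(V)$ whenever $r(V)<k$.

For $0\le j,r\le k$, consider the compact sets

$$C_j=\mathbb U\setminus(O_0\cup\cdots\cup O_{j-1}),\qquad S_r=\{V:r(V)\ge r\},$$

where $C_0=S_0=\mathbb U$. On $C_j\cap S_r$, the matrix $V_{\rm b}$ has $j$ distinct nonzero eigenvalues and a kernel of dimension at least $r$. This is impossible if $j+r>k$. Choose $\epsilon>0$ so that

$$\operatorname{dist}(C_j,S_r)>2\epsilon\quad\text{whenever }j+r>k.\tag{3.3}$$

Choose continuous functions $a_0,\ldots,a_k$ and $w_1,\ldots,w_k$ from $\mathbb U$ to $[0,1]$ such that

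- $a_j=1$ on $C_j$, and $a_j=0$ at distance at least $\epsilon$ from $C_j$;
- $w_i=1$ near $S_{i-1}$, and $w_i=0$ at distance at least $\epsilon$ from $S_{i-1}$.

The functions $a_j(V)\,|\det(V_{\rm b}-\mu_jI)|$ have no common zero, as one sees by taking the least $j$ with $V\in O_j$. Divide them by their sum to obtain $u_0,\ldots,u_k$. Then $u_j$ vanishes off $O_j$, and (3.3) gives

$$u_j(V)w_i(V)\ne0\quad\Longrightarrow\quad(j+1)+i\le k+2.\tag{3.4}$$

Choose vectors $b_{ji}\in L$, for $0\le j\le k$ and $1\le i\le k$, such that any $m$ or fewer of them are linearly independent. The columns of a Vandermonde matrix will do. Define

$$A(V)=\sum_{j=0}^k\sum_{i=1}^ku_j(V)\,w_i(V)\,b_{ji}\,e_i^{\rm T}T_j(V),\qquad s(V)=(I-P_V)A(V).$$

The terms with index $j$ are taken to be zero off $O_j$. They are continuous because $T_j$ is an isometry.

Fix $V$, and let $\mathcal J=\{j:u_j(V)>0\}$ and $\mathcal I=\{i:w_i(V)>0\}$. Both sets are nonempty. Applying (3.4) to their largest elements gives $|\mathcal J|+|\mathcal I|\le k+2$, and so

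$$|\mathcal J|\,|\mathcal I|\le\lfloor(k+2)^2/4\rfloor\le m.$$

The vectors $b_{ji}$ that actually occur in $A(V)$ are therefore independent. Thus $A(V)x=0$ forces $e_i^{\rm T}T_j(V)x=0$ for all $j\in\mathcal J$ and $i\in\mathcal I$. Since $T_j(V)$ is invertible, and $w_i(V)=1$ for $i\le r(V)+1$, we obtain

$$\operatorname{rank}A(V)\ge|\mathcal I|\ge\min\{r(V)+1,\,k\}.$$

If $r(V)<k$, the range of $A(V)$ is a subspace of $L$ of larger dimension than $\mathcal R(V)\cap L$. It is not contained in $\mathcal R(V)$, so $s(V)\ne0$.

All zeros of $s$ thus lie in $S_k$. Near $S_k$ every $w_i$ equals $1$, and $u_j=0$ for $j\ge1$ by (3.3). There $A(V)=BT_0(V)$ with $B=[b_{01},\ldots,b_{0k}]$, which has rank $k$. Since $Z\subset S_k$, the zero set of $s$ is $Z$. The section is already smooth near $Z$. A close approximation outside a smaller neighborhood of $Z$ makes it smooth everywhere without creating zeros. □

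*Proof of Theorem 2.* Suppose that $\phi(V)\ne\mathcal R(V)$ for all $V$. By compactness this persists under small perturbations, so we may assume that $\phi$ is smooth. Let $E$ be the bundle with fibers $E_V=\phi(V)$. The restriction of $I-P_V$ to $E_V$ is a nowhere zero section of $\mathcal N_E$.

Take $B$, $s$ and $Z$ from Lemma 6, and consider the normal field $s_0(V)=(I-P_V)B$. Its zero set is also $Z$. At $V\in Z$, its derivative in a direction $F$ with $V^{\rm H}F=0$ is $-FV^{\rm H}B$, and $V^{\rm H}B$ is invertible. Hence $s_0$ is transverse to zero, and so is $s$. By Lemma 3(a), $Z$ bounds as the zero set of $s$. Let $g:Y\to\mathbb U$ be such a null-bordism.

We claim that $T_0|_Z$ extends to a trivialization of $g^*E$ over $Y$. Every $V\in Z$ has $V_{\rm b}=0$, so the homotopy

$$(\cos t)\,V-(\sin t)\begin{bmatrix}0\\ I_k\end{bmatrix},\qquad0\le t\le\pi/2,$$

stays in $\mathbb U$. Its bottom block is $-(\sin t)I$, so it even stays in $O_0$. It defines a map $h:CZ\to O_0$ on the cone over $Z$. Gluing $g$ and $h$ gives a map

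$$\hat g:X=Y\cup_ZCZ\to\mathbb U$$

on a finite complex of dimension $d+1$.

The manifold $\mathbb U$ is $(m-1)$-connected in the real case and $2m$-connected in the complex case [6]. By (3.2) it is $(d+1)$-connected. So $\hat g$ is null-homotopic, and $\hat g^*E$ has an isometric trivialization. On $CZ$, this trivialization differs from $h^*T_0$ by a map $CZ\to K$. That map extends to $X$, because a contractible subcomplex is a retract. Correcting the trivialization by the extension proves the claim.

The extended trivialization identifies $g^*\mathcal N_E$ with $g^*\mathcal N_0$. Along $Z$ it carries the derivative of $s$ to that of $s_0$, since $s=s_0T_0$ near $Z$. The same $Y$ therefore shows that $Z$ bounds as the zero set of $s_0$. Lemma 4(a) gives $\omega=0$, a contradiction. □

## 4 SCF iteration and the threshold

### 4.1 Failure of uniqueness and of plain SCF

Plain SCF [4, Algorithm 1] takes as the columns of $V_i$ orthonormal eigenvectors of $H(V_{i-1})$ for $\lambda_1,\ldots,\lambda_k$, in that order. Without (1.2), no positive bound on $\xi/\delta$ ensures its convergence in general, nor the uniqueness of the solution subspace.

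**Example 1.** Let $n=3$, $k=2$ and $0<\epsilon\le1/2$. Let $R(t)$ be the rotation by the angle $t$ in the $(e_2,e_3)$-plane. With $z=|V_{11}|^2$, put

$$H(V)=R(\epsilon z)\operatorname{Diag}\big(\epsilon z,\ \epsilon(1-z),\ 1\big)R(\epsilon z)^{\rm T}.$$

We may take $\delta=1-\epsilon$ and $\xi=O(\epsilon)$. Moreover, $\phi(V)$ is the plane $\mathcal V_z=\operatorname{span}\{e_1,R(\epsilon z)e_2\}$.

For each $z\in[0,1]$, this plane has an orthonormal basis with first vector $\sqrt z\,e_1+\sqrt{1-z}\,R(\epsilon z)e_2$. That basis is a lowest solution. So there is a continuum of solution subspaces.

One step of plain SCF sends any $z<1/2$ to $1$ and any $z>1/2$ to $0$, whatever signs or phases are chosen. From every start with $z\ne1/2$, the subspaces eventually alternate between $\mathcal V_0$ and $\mathcal V_1$.

### 4.2 Global convergence of aligned SCF

Basis alignment is a standard device; see [11, 19] for its use in SCF. We align each iterate with the preceding one.

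> **Algorithm 1** Aligned SCF iteration
>
> **Input:** $V_0\in\mathbb U$.
>
> **For** $i=1,2,\ldots$:
> 1. compute an orthonormal basis $X_i$ of $\phi(V_{i-1})$;
> 2. compute a polar decomposition $X_i^{\rm H}V_{i-1}=Q_iM_i$, with $Q_i\in K$ and $M_i$ positive semidefinite;
> 3. set $V_i=X_iQ_i$.

**Theorem 3.** *Assume (1.3) and (1.4) with $\tau:=\xi/(\kappa\delta)<1$. For every $V_0$, the iterates of Algorithm 1 converge to a lowest solution $V_*$, and*

$$\|V_i-V_*\|\le\frac{\tau^i}{1-\tau}\,\|\Theta(V_0,V_1)\|.\tag{4.1}$$

*Proof.* Let $V$ and $W$ be aligned, and put $\vartheta=\|\Theta(V,W)\|$. Divide the path of Lemma 1 into $q$ equal pieces. Across each piece, $H$ changes by at most $\xi\vartheta/q$ in $\|\cdot\|$, and hence also in $\|\cdot\|_2$. By Lemma 2, the values of $\phi$ at the two ends of a piece satisfy $\|\sin\Theta\|\le\tau\vartheta/q+O(q^{-2})$, uniformly over the pieces. A bound of the same form then holds for $\|\Theta\|$. The triangle inequality and the limit $q\to\infty$ give

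$$\|\Theta(\phi(V),\phi(W))\|\le\tau\|\Theta(V,W)\|.$$

Consecutive iterates are aligned, and $\mathcal R(V_{i+1})=\phi(V_i)$. By induction and Lemma 1,

$$\|V_{i+1}-V_i\|\le\|\Theta(V_i,V_{i+1})\|\le\tau^i\|\Theta(V_0,V_1)\|.$$

Summation proves convergence and (4.1). The continuity of $\phi$ gives $\mathcal R(V_*)=\phi(V_*)$. □

**Example 2.** The rate $\tau\in(0,1)$ is attained for all $n$ and $k$. Put

$$W(t)=[e_1,\ldots,e_{k-1},\,e_k\cos t+e_{k+1}\sin t],\qquad H(V)=-P_{W(\tau\operatorname{Re}V_{k+1,k})}.$$

Then (1.3) and (1.4) hold with $\xi=\kappa\tau$ and $\delta=1$. Starting from $W(t_0)$ with $0<t_0<1$, the iterates are $W(t_i)$ with $t_{i+1}=\tau\sin t_i$.

Theorems 1, 2 and 3 together give the following result.

**Theorem 4.** *For all $1\le k<n$ we have $\gamma_*\ge2^{1/p}$. Equality holds if $n\le2k$, if $n-k$ is odd, or if $\omega=0$. If $\omega\ne0$ and (3.2) holds, then $\gamma_*=\infty$.*

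## 5 Applications

We now evaluate $\omega$ from known results on framed Lie groups. A theorem of Becker and Schultz [2, 4.5], reproved in [8], states that $\chi(\Gamma/K)[K]=0$ whenever $K$ is a proper closed subgroup of a compact connected Lie group $\Gamma$. For even $k$, the quotients

$$SO(k+1)/O(k),\qquad SU(k+1)/U(k),\qquad Sp(k)/U(k)$$

have Euler characteristics $1$, $k+1$ and $2^k$. The last two numbers are coprime. Hence $[K]=0$ for even $k$ over both fields.

### 5.1 Real problems

**Theorem 5.** *Let $\mathbb F=\mathbb R$, let $k$ be even or $k\le9$, and let $(n,k)\ne(7,3),(11,5)$. Then $\gamma_*=\infty$ in the following cases, and $\gamma_*=2^{1/p}$ in all others:*

1. *$k=1$ and $n$ is odd;*
2. *$k=3$, $n\ge9$ is odd, and $n\not\equiv1\pmod{12}$;*
3. *$k=5$, $n\ge17$, and $n\equiv5\pmod6$.*

*Proof.* Only odd $k$ remain to be treated, and we evaluate $\omega$ as in [8]. For even $n$ we have $\chi(\mathscr G)=0$. For odd $n$,

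$$\omega=2\binom{(n-1)/2}{(k-1)/2}[SO(k)].$$

The classes $[SO(1)]$, $[SO(3)]$ and $[SO(5)]$ have orders $\infty$, $12$ and $3$, while $[SO(7)]=[SO(9)]=0$ [15, Table 1]. So, for odd $n$, we have $\omega\ne0$ exactly when $k=1$, or $k=3$ and $12\nmid n-1$, or $k=5$ and $n\equiv5\pmod6$.

For $k=1,3,5$, condition (3.2) reads $n\ge3,9,17$, respectively. The only sizes with $n>2k$ and $\omega\ne0$ that violate it are the two excluded ones. Apply Theorem 4. □

For example, take $k=3$ and the spectral norm. For $n=9$, $11$ or $15$, every continuous real problem with a uniform gap has a lowest solution. For $n=13$, there are polynomial problems with $\xi/\delta$ arbitrarily close to $1$ that have no solution of any kind.

### 5.2 Complex problems

**Theorem 6.** *Let $\mathbb F=\mathbb C$, let $k$ be even or $k\le3$, and let $(n,k)\ne(7,3)$. Then $\gamma_*=\infty$ in the following cases, and $\gamma_*=2^{1/p}$ in all others:*

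1. *$k=1$ and $n$ is odd;*
2. *$k=3$, $n\ge11$, and $n\equiv3\pmod4$.*

*Proof.* Here $\chi(\mathscr G)=\binom nk$, and $[U(1)]$ is the Hopf class $\eta$, of order $2$.

For odd $k\ge3$, put $D_z=\operatorname{Diag}(z,1,\ldots,1)$, and consider the diffeomorphism $SU(k)\times U(1)\to U(k)$ given by $(Q,z)\mapsto QD_z$. The product framing differs from the left-invariant framing of $U(k)$ by the adjoint action of $D_z^{-1}$. As $z$ goes around the circle, this action rotates each of $k-1$ orthogonal planes once. Since $k-1$ is even, the loop is null-homotopic in $SO(k^2)$. Hence

$$[U(k)]=\eta\,[SU(k)]\qquad\text{for odd }k\ge3.\tag{5.1}$$

In Toda's notation, $[SU(3)]=\bar\nu$ [15, Table 1], and $\eta\bar\nu=\nu^3$ has order $2$ in $\pi_9^S$ [20]. Thus for $k=1$ and $k=3$ we have $\omega\ne0$ exactly when $\binom nk$ is odd. This means that $n$ is odd, or that $n\equiv3\pmod4$, respectively. Condition (3.2) reads $n\ge3$ and $n\ge9$ in these two cases. Apply Theorem 4. □

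**Remark 2.** (a) Consider even $k$ and $n\ne2k$. Under (1.2), Lin's theorem [10, Corollary 1.3] gives a lowest solution with no bound on $\xi/\delta$. Without (1.2), the threshold for each of these sizes drops to $2^{1/p}$.

(b) According to Minami [12, 13], $[SO(k)]=0$ for $k\ge6$ and $[SU(k)]=0$ for $k\ge5$. Granting this and using (5.1), Theorems 5 and 6 hold for every $k$, with the same lists and the same excluded sizes. We have not verified that result, and none of our theorems depends on it.

## 6 Concluding remarks

Without unitary invariance, the existence theorem of [4] holds under the condition $\xi<2^{1/p}\delta$, and aligned SCF then converges globally. Uniqueness and the convergence of plain SCF do not carry over. For $n\le2k$, and for all sizes satisfying (3.2), the bound on $\xi/\delta$ in the existence theorem is either sharp or unnecessary, and Theorem 4 says which.

We have not determined $\gamma_*$ when $n>2k$ and $\omega\ne0$ but (3.2) fails. This leaves finitely many $n$ for each $k$. In the range of section 5, these are $(n,k)=(7,3)$ over both fields and $(11,5)$ over the reals. By Remark 1, every continuous problem of these sizes has a solution, but we do not know whether a gap forces a lowest one. We have also not settled the endpoint $\xi=2^{1/p}\delta$ for $n>2k$ when the threshold is finite.
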